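\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\xivec}{\boldsymbol{\xi}}
\newcommand{\Jvec}{\mathbf{J}}
\newcommand{\Bvec}{\mathbf{B}}
\newcommand{\eg}{\varepsilon_g}
\newcommand{\Ord}{\mathcal{O}}

\begin{document}
\title{\bf An elementary proof of the phase transitions\\ in soft--committee machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a soft--committee machine with $K$ hidden units which learns a
matching rule at high training temperature. Biehl, Schl\"osser, and Ahr found,
by numerical minimization of the site--symmetric free energy, that the
specialization transition is second order for $K=2$ and first order for
$K\geq 3$. We prove this for all $K$ without numerical input. Convexity
eliminates two of the three order parameters, and the sign of a single function,
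monotonic in the number of examples, governs the third. The same function gives
the critical exponent $1/2$ for $K=2$, the finite threshold for $K\to\infty$,
and the persistence of the unspecialized state up to
$P\simeq 4\pi NK^2/\beta$ examples.
\end{abstract}

\bigskip

In the statistical physics of off--line learning, a trained network is regarded
as a sample from a Gibbs ensemble, and its typical performance is read off from
the minimum of a free energy \cite{SST}. In layered networks this minimum can
change its character as the training set grows: hidden units which initially
share one task begin to specialize.

For soft--committee machines, Kang {\sl et al.} \cite{Kang} studied this effect
with a number $K\to\infty$ of hidden units. Biehl, Schl\"osser, and Ahr
\cite{BSA} obtained the phase diagram for finite $K$ in the limit of high
temperature. They minimized a function of three order parameters numerically
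for several $K$ and used a scaling ansatz for large $K$. Oostwal, Straat, and
Biehl \cite{OSB} confirmed and extended these findings by solving the
stationarity conditions and inspecting the Hessian. Related work includes
replica calculations for $K\to\infty$ \cite{ABU,AR}, with a Landau expansion
for rectified linear units in \cite{AR}, and a rigorous free energy for
Bayes--optimal committee machines \cite{Aubin}. We know of no earlier proof
that the phase diagram of \cite{BSA} holds for every $K$.

This Letter gives such a proof by elementary calculus. One reduction to a single
variable replaces both the numerical searches and the scaling ansatz. After it,
the first order transition follows from Landau's classical observation that a
cubic term excludes a continuous one, familiar from the mean field Potts model
\cite{Wu}. That an additional symmetry singles out $K=2$ was already noted in
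\cite{BSA}.

The student network has the output
\begin{equation}
 \sigma(\xivec)=\frac1{\sqrt K}\sum_{j=1}^K
 g\big(\Jvec^{(j)}\!\cdot\xivec/\sqrt N\big),
 \qquad g(x)=\mathrm{erf}(x/\sqrt2),\qquad (\Jvec^{(j)})^2=N .
\end{equation}
The rule $\tau(\xivec)$ is of the same form, with weights obeying
$\Bvec^{(i)}\!\cdot\Bvec^{(j)}=N\delta_{ij}$. We take the inputs
$\xivec\in\mathbb R^N$ to be standard Gaussian, so that the Gaussian statistics
of the local fields used in \cite{BSA} are exact. The loss
$\epsilon=(\sigma-\tau)^2/2$ has the mean $\eg$, and $\varepsilon_t$ denotes its
average over $P$ independent examples. The partition function is
$Z=\int d\nu\,\exp(-\beta P\varepsilon_t)$, where $\nu$ is the uniform
distribution of normalized students. We let $N\to\infty$ and then $\beta\to0$
at fixed $\alpha=\beta P/(NK)$.

For completeness we first derive the free energy, whose three ingredients are
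known \cite{SST,SaadSolla,ABU}. Put $Z_0=\int d\nu\,\exp(-\beta P\eg)$. On
average over the examples,
\begin{equation}\label{sandwich}
 \ln Z_0\;\leq\;\langle\ln Z\rangle\;\leq\;\ln\langle Z\rangle\;\leq\;
 \ln Z_0+2K^3\alpha\beta N .
\end{equation}
The first two steps are Jensen's inequality, applied to the measure
$e^{-\beta P\eg}d\nu/Z_0$ and to the examples, respectively. The third uses
$0\leq\epsilon\leq2K$, whence
$\langle e^{-\beta\epsilon}\rangle\leq\exp(-\beta\eg+2K^2\beta^2)$.

Next, $g(x)$ is the mean of $\mathrm{sgn}(x+z)$ over a standard Gaussian $z$.
By Sheppard's formula, the product of the signs of two centered Gaussians with
correlation coefficient $c$ has the mean $(2/\pi)\arcsin c$. Two fields of unit
variance and covariance $c$ therefore give
\begin{equation}\label{hdef}
 \langle g(x)g(x')\rangle=h(c)/\pi,\qquad h(c)=2\arcsin(c/2).
\end{equation}
Thus $\eg$ depends only on the matrices $\mathbf Q$ and $\mathbf R$ of the
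overlaps $Q_{ij}=\Jvec^{(i)}\!\cdot\Jvec^{(j)}/N$ and
$R_{ij}=\Jvec^{(i)}\!\cdot\Bvec^{(j)}/N$.

Finally, the Gram matrix $\mathbf M$ of $K$ independent standard Gaussian
vectors in $p\geq K$ dimensions has the Wishart density, proportional to
$(\det\mathbf M)^{(p-K-1)/2}e^{-\mathrm{tr}\,\mathbf M/2}$ \cite{Muirhead}.
Apply this to the components of Gaussian students orthogonal to the teacher,
and condition on $Q_{ii}=1$. It follows that under $\nu$ the overlaps have a
density proportional to
$\det(\mathbf Q-\mathbf R\mathbf R^\top)^{(N-2K-1)/2}$. The maximum of this
determinant is $1$. By (\ref{sandwich}) and Laplace's method,
$-\langle\ln Z\rangle/N$ tends to the minimum of
\begin{equation}
 f=\alpha K\eg-s,\qquad
 s=\tfrac12\ln\det(\mathbf Q-\mathbf R\mathbf R^\top).
\end{equation}

As in \cite{BSA}, all statements concern site--symmetric configurations:
$R_{ii}=R$, and $R_{ij}=S$, $Q_{ij}=C$ for $i\neq j$. We write
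\begin{equation}\label{vars}
 n=K-1,\quad \Delta=R-S,\quad m=R+nS,\quad u=1+nC-m^2,\quad v=1-C-\Delta^2 .
\end{equation}
The eigenvalues of $\mathbf Q-\mathbf R\mathbf R^\top$ are $u$ (once) and $v$
($n$ times). On the admissible domain $u,v>0$ we obtain
\begin{equation}\label{model}
 \eg=\frac13+\frac{n\,h(C)-2h(R)-2n\,h(S)}{2\pi},\qquad
 s=\frac{\ln u+n\ln v}{2}.
\end{equation}
An {\it equilibrium state} is a global minimum of $f(R,S,C)$.

The result to be proved is the following.
{\it For every $K\geq2$ and $\alpha>0$, $f$ has exactly one stationary point
with $\Delta=0$, the unspecialized state. There are thresholds
$0<\alpha_c\leq\alpha_d<\infty$ such that this state is the only equilibrium
state for $\alpha<\alpha_c$ and is not one for $\alpha>\alpha_c$. It is a local
minimum for $\alpha<\alpha_d$ and is not one for $\alpha>\alpha_d$. Moreover:
\begin{itemize}
\item[(i)] For $K=2$ the transition is second order, and $\alpha_c=\alpha_d$.
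 Above $\alpha_c$ there are exactly two equilibrium states, with specializations
 $\pm\Delta(\alpha)$. As $\alpha\downarrow\alpha_c$, the ratio
 $\Delta/(\alpha-\alpha_c)^{1/2}$ has a finite positive limit. The learning
 curve $\eg(\alpha)$ is continuous and has a kink at $\alpha_c$.
\item[(ii)] For every $K\geq3$ the transition is first order. At $\alpha_c$
 specialized and unspecialized equilibrium states coexist, $\Delta$ jumps up,
 and $\eg$ jumps down. Local minima with $\Delta>0$ exist above a value
 $\alpha_s$ and not below it, and $0<\alpha_s<\alpha_c<\alpha_d$.
\item[(iii)] For $K\to\infty$ one has $\alpha_d=4\pi K-\pi/K+\Ord(K^{-2})$,
 whereas
 \begin{equation}\label{limits}
  \alpha_s\to\min_{0<\Delta<1}\frac{\pi\Delta}{(1-\Delta^2)(h'(\Delta)-1)},
  \qquad
  \alpha_c\to\min_{0<\Delta<1}\frac{-\pi\ln(1-\Delta^2)}{2\,(h(\Delta)-\Delta)} .
 \end{equation}
\end{itemize}}
\noindent Decimal values quoted for the thresholds are evaluations of explicit
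formulas and play no role in the proof.

We begin with the reduction to one variable. From (\ref{vars}) and
\[
 u+nv=K-m^2-n\Delta^2=K(1-R^2-nS^2)
\]
we have $R^2+nS^2<1$, $-1/n<C<1$, and $v<2$. On $[-1,1]$ the derivatives
$h'(x)=2/\sqrt{4-x^2}$ and $h''(x)=x\,h'(x)/(4-x^2)$ satisfy
\begin{equation}\label{hbounds}
 1\leq h'\leq 2/\sqrt3,\qquad |h''(x)|\leq|x|\,h'(x)/3<2/5,\qquad h'''>0 .
\end{equation}
Introduce the effective temperature $\theta=\pi/\alpha$ and
\begin{equation}\label{Phi}
 \Phi=2\theta f=\tfrac{2}{3}\pi K+Kn\,h(C)-2K\,[h(R)+n\,h(S)]
 -\theta\ln u-n\theta\ln v ,
\end{equation}
together with the abbreviations
\[
 \lambda=\theta/v,\qquad \mu=Kh'(C)+\lambda>K,\qquad
 b=[h''(R)+n\,h''(S)]/K,\quad |b|<2/5 .
\]

The key observation is that, at fixed $\Delta$, the function $\Phi$ is
{\it strictly convex in $m$ and $t=\ln u$}. These variables range over the
convex set $m^2+e^t<K-n\Delta^2$, and
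\[
 R=(m+n\Delta)/K,\qquad S=(m-\Delta)/K,\qquad 1+nC=m^2+e^t .
\]
In a direction $(dm,dt)$ the second differential of $nC$ is
$E=2\,dm^2+u\,dt^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
 (n\,dC)^2=(2m\,dm+u\,dt)^2\leq(2m^2+u)\,E\leq2(1+nC)\,E .
\end{equation}
In $d^2[n\,h(C)]=h'(C)E+n\,h''(C)\,dC^2$ the last term can be negative only for
$C<0$. By (\ref{hbounds}) and (\ref{CS}) its modulus is then at most
$\frac23|C|(1-|C|)\,h'(C)E\leq h'(C)E/6$. The term of (\ref{Phi}) in square
brackets contributes $-2b\,dm^2\geq-2E/5$, and the entropy contributes
$\lambda E+n\lambda\,dv^2/v$. Altogether,
\begin{equation}\label{convex}
 d^2\Phi\;\geq\;\Big(\frac{5K}6-\frac25+\lambda\Big)E
 +\frac{n\lambda}{v}\,dv^2 ,
\end{equation}
which is positive definite.

Since $\Phi\to\infty$ for $u\to0$ or $v\to0$, there is exactly one stationary
point in $(m,t)$. It is the minimum, it is analytic in $(\Delta,\theta)$ by the
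implicit function theorem, and it is determined by
\begin{equation}\label{stat}
 v\lambda=\theta,\qquad u\mu=\theta,\qquad m\mu=h'(R)+n\,h'(S).
\end{equation}
In particular $u<v$ and $K/\mu\leq m\leq2/\sqrt3$. Let $G(\Delta,\theta)$ be the
minimal value. The local and global minima of $f$ correspond to those of $G$,
and $G\to\infty$ at the ends of the interval $\Delta^2<K/n$. At fixed $(m,t)$,
\begin{equation}\label{force}
 \partial_\Delta\Phi=2n\Delta\,(\lambda-D),\qquad
 D=\frac{h'(R)-h'(S)}{R-S}
 =\int_{-1/2}^{1/2}h''\Big(\frac mK+\frac{K-2}{2K}\,\Delta+z\Delta\Big)\,dz .
\end{equation}
Hence $\partial_\Delta G=2n\Delta\,\Psi$, where $\Psi(\Delta,\theta)$ is the
value of $\lambda-D$ at the solution of (\ref{stat}). The phase diagram is
encoded in the sign of this function.

The second observation is that
\begin{equation}\label{mono}
 \partial_\theta\Psi>0\qquad\mbox{for all $\Delta$ and $\theta$.}
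\end{equation}
Let a dot denote $\theta\,\partial_\theta$, and put $\ell=\dot\lambda/\lambda$,
$k=\dot\mu/\mu$. The last equation of (\ref{stat}) gives
$\dot m=-k\,m\mu/(\mu-b)$, and $D$ increases with $m$. So it suffices to show
that $\ell$ and $k$ are positive. Differentiating $v=\theta/\lambda$,
$1+nC=m^2+\theta/\mu$, and the definition of $\mu$, we find
\[
 \dot C=v(\ell-1),\qquad n\dot C=u-\rho k,\qquad k=\kappa\dot C+r\ell ,
\]
where $\rho=u+2m^2\mu/(\mu-b)$, $\kappa=Kh''(C)/\mu$, and $r=\lambda/\mu=u/v$.
These linear equations yield
\begin{equation}
 \ell=\frac{u+(n+\kappa\rho)\,v}{r\rho+(n+\kappa\rho)\,v},\qquad
 k=\frac{u\,(r+n+\kappa v)}{r\rho+(n+\kappa\rho)\,v}.
\end{equation}
Here $0<\rho<3(1+nC)$, because $\mu>2$ and $|b|<2/5$. If $C\geq0$, then
$\kappa\geq0$. If $C<0$, then $|\kappa|\leq|C|/3$, so that $|\kappa|\rho<1$ and
$|\kappa|v<1$. In both cases $\ell,k>0$, which proves (\ref{mono}).

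The thresholds now follow. For $\theta\geq4/5$ we have $\lambda>2/5>D$, so
$\Psi>0$ everywhere. For $\Delta=0$ and $\theta\to0$, the bound
$nv\geq K-4/3-\theta/K$ shows that $\lambda\to0$, while
$D=h''(m/K)\geq h''(1/\mu)$ stays away from zero. Thus $\Psi(0,\theta)$ changes
sign exactly once, at some $\theta_d>0$. The unspecialized state is a local
minimum for $\theta>\theta_d$ and a saddle point for $\theta<\theta_d$.

For the global minimum we use the standard argument of increasing differences
\cite{Topkis}. By (\ref{mono}), the excess free energy
\begin{equation}\label{Gamma}
 \Gamma(\Delta,\theta)=G(\Delta,\theta)-G(0,\theta)
 =2n\int_0^\Delta x\,\Psi(x,\theta)\,dx
\end{equation}
satisfies $\partial_\theta\Gamma>0$ for every $\Delta\neq0$. Define
\begin{equation}
 \theta_c=\sup\{\theta:\ \Gamma<0\mbox{ for some }\Delta\},\qquad
 \theta_s=\sup\{\theta:\ \Psi<0\mbox{ for some }\Delta>0\}.
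\end{equation}
Both lie in $[\theta_d,4/5]$. For $\theta<\theta_c$, $\Gamma$ takes negative
values, so all equilibrium states are specialized. At $\theta_c$ we have
$\Gamma\geq0$ by continuity, and hence $\Gamma>0$ for all $\Delta\neq0$ when
$\theta>\theta_c$. Likewise, for $\theta>\theta_s$ the function $G$ increases
strictly on $\Delta>0$. For $\theta<\theta_s$ it decreases somewhere on
$\Delta>0$ before it diverges, and so has a local minimum there. We set
$\alpha_{s,c,d}=\pi/\theta_{s,c,d}$. This proves the assertions common to all
$K$.

We also record that $G=2\pi K\eg-2\theta s$ and $\partial_\theta G=-2s$. The
generalization error therefore differs from its value $\eg^0$ in the
unspecialized state by
\begin{equation}\label{latent}
 \eg-\eg^0=\frac{\Gamma-\theta\,\partial_\theta\Gamma}{2\pi K}.
\end{equation}

For $K=2$, the functions $\Phi$, $G$, and $\Psi$ are even in $\Delta$, hence
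analytic in $y=\Delta^2$, and $\partial_yG=\Psi$. We claim that
\begin{equation}\label{cross}
 \partial_y\Psi>0\qquad\mbox{wherever }\Psi=0,\ y\geq0 .
\end{equation}
Now $\partial_y\Psi=\partial_y^2G$ is the minimum of $d^2\Phi$ over $(dm,dt)$
at $dy=1$, so we need only let $y$ vary in (\ref{convex}). This adds the terms
$-2D_m\,dm\,dy-D_y\,dy^2$, with subscripts denoting partial derivatives of
$D(m,y)$, and gives $dv=-dC-dy$. By the Cauchy--Schwarz inequality, (\ref{CS}),
and $v+1+C\leq2$,
\[
 dy^2\leq(v+1+C)\Big(\frac{dv^2}v+\frac{dC^2}{1+C}\Big)
 \leq\frac{2\,dv^2}v+4E .
\]
At a point with $\lambda=D$ we conclude that
\begin{equation}\label{hess2}
 d^2\Phi\geq\Big(\frac{19}{15}-D\Big)E-2D_m\,dm\,dy
 +\Big(\frac D2-D_y\Big)dy^2 .
\end{equation}
The coefficients are explicit. With $q=R^2+S^2=(m^2+y)/2<1$, one has $D=mW$,
where
\[
 W=\frac{2}{w\sqrt{8-q+2w}},\qquad
 w^2=(4-R^2)(4-S^2)=16-4q+\frac{(m^2-y)^2}{16}.
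\]
Since $12<w^2\leq16$, we get $1/8\leq W\leq2/\sqrt3-1$. The logarithmic
derivatives of $w$ and of $8-q$, with respect to either $m^2$ or $y$, are at
most $3/32$ in modulus. Those of $W$ are therefore at most $9/64<1/7$. Together
with $m^2<2$ this yields
\[
 D<1/4,\qquad |D_m|\leq11W/7<1/4,\qquad D_y\leq D/7 .
\]
Furthermore $m\geq2/\mu>2/(4/\sqrt3+1/4)>3/4$, so that $D>3/32$ and
$D/2-D_y>15/448$. Inserting these bounds into (\ref{hess2}) gives
$d^2\Phi\geq2\,(|dm|-|dy|/8)^2+dy^2/448$, and (\ref{cross}) follows.

Thus $\Psi$, as a function of $y$, can cross zero only upwards. For
$\theta\geq\theta_d$ it is positive for all $y>0$. For $\theta<\theta_d$ it
starts out negative and, since $G$ diverges, has exactly one zero $y(\theta)$,
which is the global minimum of $G$. Hence $\theta_c=\theta_d$. By the implicit
function theorem $y(\theta)$ is analytic up to and including $\theta_c$, with
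$y(\theta_c)=0$ and $y'=-\partial_\theta\Psi/\partial_y\Psi<0$. This is the
square root law for $\Delta$. Close to the transition $\Gamma=\Ord(y^2)$ on this
branch, and (\ref{latent}) gives
$\eg-\eg^0=-y\,\theta\,\partial_\theta\Psi/(4\pi)+\Ord(y^2)$. As $\eg^0$ is
analytic, the learning curve has a kink, and (i) is proved.

For $K\geq3$ the decisive feature is the shift $(K-2)\Delta/(2K)$ in
(\ref{force}). Since $h''$ is increasing, it implies $D(m,\Delta)>D(m,-\Delta)$
for $\Delta>0$. Integrating (\ref{force}) at fixed $(m,t)$ we find
$\Phi(m,t,\Delta)<\Phi(m,t,-\Delta)$, so no equilibrium state has $\Delta<0$.

Now take the unspecialized state at $\theta_d$, where $\lambda=h''(m/K)$, and
vary $\Delta$ with $(m,t)$ frozen. Then $\lambda$ changes only by
$\Ord(\Delta^2)$, and (\ref{force}) gives
\begin{equation}
 \Phi(m,t,\Delta)-\Phi(m,t,0)
 =-\frac{(K-1)(K-2)}{3K}\;h'''(m/K)\;\Delta^3+\Ord(\Delta^4).
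\end{equation}
This is negative for small $\Delta>0$. But the unspecialized state is a global
minimum for all $\theta\geq\theta_c$, and therefore $\theta_d<\theta_c$.

It follows that $\Psi>0$ in a neighborhood of $(0,\theta_c)$, which consequently
contains no specialized stationary point. As $\theta\uparrow\theta_c$, every
limit point of the equilibrium states is thus an equilibrium state with
$\Delta>0$ and $\Gamma=0$. By (\ref{latent}) its generalization error is
strictly below $\eg^0$. Finally, the integrand in (\ref{Gamma}) starts out
positive, so $\Gamma=0$ forces $\Psi(x,\theta_c)<0$ for some $x>0$. By
continuity $\theta_s>\theta_c$, and (ii) is proved.

The value of $\alpha_d$ can be read off from (\ref{stat}). For $\Delta=0$ and
$\lambda=h''(S)$ we have $S\mu=h'(S)$, hence $r=\lambda/\mu=S^2/(4-S^2)$. The
relations $Kh'(C)=(1-r)\mu$, $u=rv$, and $\theta=v\lambda$ become
\begin{equation}\label{spinodal}
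 KS\,h'(C)=(1-r)\,h'(S),\qquad C=\frac{K^2S^2-1+r}{n+r},\qquad
 \alpha_d=\frac{\pi}{(1-C)\,h''(S)} .
\end{equation}
This amounts to one equation for $S$. For $K=2$ it gives $S\approx0.4833$ and
$\alpha_c=\alpha_d\approx23.7$, as in \cite{BSA}. For $K=5$ it gives
$\alpha_d\approx62.2$, slightly below the value $62.8\approx20\pi$ quoted there.

We turn to $K\to\infty$. The bounds $0<m\leq2/\sqrt3$ and $0<u<v<2$ show that
$C=(m^2+u-1)/n$ and $S=(m-\Delta)/K$ are $\Ord(1/K)$, uniformly in $\Delta$ and
$\theta$. No scaling ansatz is needed. The first two equations of
(\ref{spinodal}) now give in turn $KS=1+\Ord(K^{-2})$, $C=\Ord(K^{-3})$, and
$KS=1-1/(8K^2)+\Ord(K^{-4})$. With $h''(S)=S/4+3S^3/32+\Ord(S^5)$ we arrive at
$\alpha_d=4\pi K-\pi/K+\Ord(K^{-2})$.

The same uniform bounds give, for $\Delta>0$,
\begin{equation}\label{omega}
 v\,\Psi=\theta-\omega(\Delta)+\Ord(1/K),\qquad
 \omega(\Delta)=(1-\Delta^2)\,\frac{h'(\Delta)-1}{\Delta}.
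\end{equation}
Hence $\theta_s\to\max\omega$, which is the first limit in (\ref{limits}). For
the second, fix $\theta>0$. We have $\omega\to0$ for $\Delta\to0$, and
$\omega\leq0$ for $\Delta\geq1$. So there is a $\delta>0$ such that, for large
$K$, all positive zeros of $\Psi$ lie in $[\delta,1-\delta]$. Uniformly on this
interval, (\ref{Gamma}), (\ref{omega}), and $v=1-\Delta^2+\Ord(1/K)$ give
\begin{equation}
 \Gamma/n\;\to\;-\theta\ln(1-\Delta^2)-2\,(h(\Delta)-\Delta).
\end{equation}
If $\pi/\theta$ is smaller than the second minimum in (\ref{limits}), this
function is positive throughout the interval, and no specialized equilibrium
state exists for large $K$. If $\pi/\theta$ is larger, the function is negative
at some $\Delta\in(0,1)$, and so is $\Gamma$ for large $K$. This completes the
proof of (iii). The limits evaluate to $\alpha_s\approx60.99$ and
$\alpha_c\approx69.09$.

The limiting learning curves of \cite{BSA} also follow from (\ref{stat}). For
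$\Delta=0$ and fixed $a=\alpha K$ one has $\mu/K\to1+\pi/a$, so that
$KS\to a/(a+\pi)$ and $nC\to-\pi a/(a+\pi)^2$. For fixed $\alpha$ and
$0\leq\Delta<1$ one has $m\to1$ and $nC\to0$, and therefore
$\eg\to1/3-[1-\Delta+h(\Delta)]/\pi$. This gives the plateau $1/3-1/\pi$ at
$\Delta=0$. On the specialized branch $\alpha=\pi/\omega(\Delta)$ it gives
$\eg\simeq1/(2\alpha)$ as $\Delta\to1$, in agreement with \cite{AR}; this decay
is printed as $2/\alpha$ in \cite{BSA}.

In summary, the phase diagram of \cite{BSA} rests on two properties of the free
energy: convexity at fixed specialization, and monotonicity of the remaining
force in the number of examples. For $K=2$ the force has at most one zero in
$\Delta^2$ and the transition is continuous. For every $K\geq3$ a cubic term
makes it discontinuous. Large networks specialize at $P\propto NK/\beta$, while
the unspecialized state stays locally stable up to $P\simeq4\pi NK^2/\beta$.
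Site symmetry is a premise here, as it is in \cite{BSA}. Whether the minimum
over all overlap matrices has this symmetry is a separate question, which we
have not addressed.

\end{document}
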